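# The Lipschitz Constant sharply controls the Complexity of Polynomial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

The known generalization and robustness guarantees for Polynomial Nets both pass through norms of the weights. They leave open how far the Lipschitz constant itself limits complexity. We answer this for every architecture of fixed degree. Let $\kappa$ be the largest ratio, over subspaces $V$ of the input space, between the dimension of the model restricted to $V$ and the dimension of $V$. For isoperimetric inputs, any norm and arbitrary weights, the $L$-Lipschitz nets have Rademacher complexity $\tilde O(L\sqrt{\kappa/n})$. In the $\ell_\infty$-norm, every architecture with a fully connected first layer attains this rate after an enlargement by a constant factor. At hidden rank $m$ and degree $k$, the ratio is of order $m$ for the Coupled CP-decomposition (CCP) model and $m^{2-1/\lfloor k/2\rfloor}$ for the Nested (NCP) model. Sharp $\ell_\infty$ laws of robustness follow. For Gaussian inputs, we also obtain bounds that are polynomial in the degree.

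## 1 Introduction

Polynomial Nets (PNs) replace activation functions by products of affine forms (Chrysos et al., 2020). They perform well in generation and recognition tasks, and they can be evaluated directly on encrypted data.

Zhu et al. (2022) proved generalization and robustness guarantees for the two standard PNs, the CCP and NCP models. They showed that a product of operator norms of the weights bounds both the Rademacher complexity and the $\ell_\infty$-Lipschitz constant. However, this product is only a certificate. Hidden units can cancel, so a very robust net can have arbitrarily large weights. *How complex is the class of nets that are actually robust?*

An answer gives a generalization bound that works with any Lipschitz certificate. It also gives a *law of robustness*, i.e., a lower bound on the Lipschitz constant of every net that fits noisy labels.

In the Euclidean norm, Bubeck and Sellke (2021) proved the law $\mathrm{Lip}\gtrsim\sqrt{nd/p}$ for $n$ samples, dimension $d$ and $p$ parameters. They expected a variant to hold in $\ell_\infty$, the norm in which image classifiers are usually attacked. Their proof needs Lipschitz functions to fluctuate by only $d^{-1/2}$, whereas in $\ell_\infty$ a single coordinate fluctuates by a constant. The best general $\ell_\infty$ bound that we know is $\sqrt{n/p}$ (Wu et al., 2023).

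We show that for PNs the answer is an algebraic invariant, the *dimension ratio* $\kappa$. Our contributions are the following.

**Rademacher Complexity Bounds.** We prove the bound $\tilde O(L\sqrt{\kappa/n})$ for every polynomial architecture and every norm, with no restriction on the weights (Theorem 1). It covers isoperimetric inputs and, in $\ell_\infty$, all product distributions on the cube.

**Matching lower bounds.** In $\ell_\infty$, the bound is attained by every architecture with a fully connected first layer, up to a constant factor in size (Theorem 2). We compute the rates for CCP and NCP and find a polynomial gap between them (Theorems 4 and 5).

**Laws of robustness.** Fitting noise forces $\mathrm{Lip}\ge\tilde\Omega(\sqrt{n/\kappa})$ (Theorem 6). For $\ell_\infty$ and large $d$, this gives the following lower bounds, up to logarithms.

| Model of fixed degree $k$ | Parameter counting | This work (sharp) |
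|---|---|---|
| CCP, rank $m$ | $\sqrt{n/(md)}$ | $\sqrt{n/m}$ |
| NCP, rank $m$ | $\sqrt{n/(md+m^2)}$ | $\sqrt{n/m^{2-1/\lfloor k/2\rfloor}}$ |
| Any PN with $p$ parameters | $\sqrt{n/p}$ | $\sqrt{n/p^{1-1/k}}$ |

**High degree.** For Gaussian inputs with arbitrary covariance, a second argument reduces the degree-dependent prefactor to $k^2$ (Theorem 3).

## 2 Rademacher Complexity bounds for Lipschitz Polynomial Nets

**Notation.** We fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $B$. The exact Lipschitz constant of $f$ on $B$ is $\mathrm{Lip}(f)$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Constants $C,c$ are absolute, while $C_k,c_k$ depend only on $k$. Throughout, $k\ge2$ and $n\ge3$. For i.i.d. inputs $z_j$ and independent random signs $\sigma_j$,
$$\mathcal R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{j=1}^n\sigma_jf(z_j).$$

**Assumption on the input distribution.** Let $\rho\ge1$. An input $z\in B$ is *$\rho$-isoperimetric* if there are an independent random vector $\zeta\in B$, possibly zero, and a Euclidean norm $|\cdot|$ on $\mathbb R^d$ such that:

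1. $\|h(z+\zeta)-\mathbb Eh(z+\zeta)\|_{\psi_2}\le1$ for every $h$ that is 1-Lipschitz for $|\cdot|$;
2. the standard Gaussian vector $\xi$ of $|\cdot|$ satisfies $\mathbb E\|\xi\|\le\rho$.

On the Euclidean ball, the $O(1)$-isoperimetric distributions of Bubeck and Sellke have $\rho=O(1)$. On $[-1,1]^d$ with the $\ell_\infty$-norm, every distribution with dimension-free Gaussian concentration has $\rho=O(\sqrt{\log 2d})$. This includes the uniform distribution. Taking $\zeta$ uniform also covers the uniform distribution on $\{\pm1\}^d$.

**Definition 1 (Architecture).** An *architecture* is a family $\mathcal A=\{f_\theta:\theta\in\mathbb R^p\}$ of polynomials of degree at most $k$ on $\mathbb R^d$, whose coefficients are polynomials of degree at most $\Delta$ in $\theta$. Its robust part is
$$\mathcal A_L=\{f-f(0):f\in\mathcal A,\ \mathrm{Lip}(f)\le L\}.$$
We put $\Lambda=\log(nd\Delta)$. A tilde hides factors $C_k\Lambda^{C_k}$.

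**Definition 2 (Dimension ratio).** For a linear subspace $V$, let $\dim\mathcal A|_V$ be the maximal rank of the Jacobian of $\theta\mapsto(f_\theta-f_\theta(0))|_V$. Equivalently, it is the dimension of the image of this map. Define
$$\kappa=\kappa(\mathcal A)=\max_{V\neq0}\frac{\dim\mathcal A|_V}{\dim V}.$$

We exclude the trivial case $\kappa=0$. Restricting to a line then shows that $\kappa\ge1$.

**Theorem 1.** For every architecture, every norm and every $\rho$-isoperimetric input,
$$\mathcal R_n(\mathcal A_L)\le C_k\,\rho^k\Lambda^{k+2}\,L\sqrt{\frac\kappa n}.$$
For the $\ell_\infty$-norm, this bound also holds, with $\rho=C\Lambda$, for every product distribution on $[-1,1]^d$.

**Proof sketch of Theorem 1.** The complete proof is in Appendix D. A Lipschitz net need not concentrate, so we study differences of nets.

We first bound the sub-Gaussian norm of a bounded polynomial by its expected derivatives. These can be estimated from its values on one subspace of dimension $2J$. The subspace is spanned by $J$ samples and by $J$ directions whose span approximates every Euclidean unit vector.

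Two nets that agree on this subspace, and for which the samples are typical, therefore differ by $\tilde O(LJ^{-1/2})$ in centered sub-Gaussian norm. There are only $\exp(\tilde O(\kappa J))$ behaviors on the subspace. The factors of $J$ cancel at every scale of a chaining argument.

For the converse, call $\mathcal A$ *fully connected* if $f(A\,\cdot)\in\mathcal A$ for all $f\in\mathcal A$ and all $d\times d$ matrices $A$. Let $\mathcal A^+$ consist of the linear combinations of $2^{k+1}(k+1)$ members of $\mathcal A$.

**Theorem 2.** Take the $\ell_\infty$-norm, $d\ge k$, and $z$ uniform on $[-1,1]^d$ or on $\{\pm1\}^d$. For every fully connected architecture,
$$\mathcal R_n(\mathcal A_L^+)\ge c_k\Lambda^{-k/2}L\min\Big\{1,\sqrt{\kappa(\mathcal A)/n}\Big\}.$$

Since $\kappa(\mathcal A^+)\le C_k\kappa(\mathcal A)$, Theorems 1 and 2 determine $\mathcal R_n(\mathcal A^+_L)$ up to logarithms. The proof in Appendix E shows that a linear space of multilinear forms inside $\mathcal A^+$ already accounts for this complexity.

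The next result, proved in Appendix F, addresses high-degree nets.

**Theorem 3.** Take any norm. Let $z$ be a Gaussian vector with $\mathbb E\|z\|^2\le1$ and $\mathbb P(\|z\|>1/2)\le n^{-1/2}$. For inputs distributed as $z/\max(1,\|z\|)$ and every architecture,
$$\mathcal R_n(\mathcal A_L)\le Ck^2\Lambda^2L\sqrt{\frac\kappa n}.$$

### 2.1 Coupled CP-Decomposition (CCP model)

Write $\tilde z=(z,1)$, and let $\circ$ be the Hadamard product. The CCP model is
$$f(z)=\big\langle c,\ \circ_{i=1}^kU_i\tilde z\big\rangle,\qquad U_i\in\mathbb R^{m\times(d+1)},\quad c\in\mathbb R^m.$$

**Theorem 4.** The CCP model has $\kappa\le2km$. For the norm and inputs of Theorem 2, if $d\ge km^{1/(k-1)}$ and $n\ge m$, then
$$\mathcal R_n(\mathrm{CCP}_L)=\tilde\Theta\big(L\sqrt{m/n}\big).$$

### 2.2 Nested Coupled CP-Decomposition (NCP model)

With $A_i\in\mathbb R^{m\times(d+1)}$ and $S_i\in\mathbb R^{m\times m}$, the NCP model is
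$$x_1=(A_1\tilde z)\circ s_1,\qquad x_i=(A_i\tilde z)\circ(S_ix_{i-1}),\qquad f(z)=\langle c,x_k\rangle.$$

**Theorem 5.** Let $\tau=\lfloor k/2\rfloor$. The NCP model has $\kappa\le6km^{2-1/\tau}$. For the norm and inputs of Theorem 2, if $d\ge km^{1/\tau}$ and $n\ge m^{2-1/\tau}$, then
$$\mathcal R_n(\mathrm{NCP}_L)=\tilde\Theta\big(L\sqrt{m^{2-1/\tau}/n}\big).$$

Both theorems are proved in Appendix G. When $d\ge km$, the two models have the same number of parameters up to a constant, and the bounds of Zhu et al. have the same form for both. Their robust parts nevertheless differ polynomially in complexity once $k\ge4$.

## 3 Laws of robustness

**Theorem 6.** Let $(z_j,y_j)$ be i.i.d., with inputs as in Theorem 1, labels in $[-1,1]$ and noise level $\nu=\mathbb E\operatorname{Var}(y\mid z)$. Let $\varepsilon,\gamma\in(0,1)$ and $n\ge C\varepsilon^{-2}\log(2/\gamma)$. With probability at least $1-\gamma$, every $f\in\mathcal A$ satisfies
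$$\frac1n\sum_j(f(z_j)-y_j)^2\le\nu-\varepsilon\quad\Longrightarrow\quad\mathrm{Lip}(f)\ge\frac{c_k\,\varepsilon}{\rho^k\Lambda^{k+2}}\sqrt{\frac n\kappa}.$$
Moreover, every architecture with $p$ parameters has $\kappa\le2p^{1-1/k}$.

Thus, for polylogarithmic $\rho$, an $O(1)$-Lipschitz fit of degree $k$ needs $\tilde\Omega(n^{k/(k-1)})$ parameters, and a CCP net needs $\tilde\Omega(n)$ hidden units. Appendix G gives the proof and the fits that attain the three rates in the table. In particular, the Euclidean formula $\sqrt{nd/p}$ remains true in $\ell_\infty$ for CCP, but fails for NCP when $k\ge4$.

Our results have three limitations. First, they do not cover worst-case inputs. Second, outside the Gaussian case the power of the logarithm grows with $k$, and we do not claim that the factor $k^2$ is optimal. Third, they complement the norm-based bounds, which can be smaller for wide nets with small weights.

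## 4 Conclusion

The complexity of robust Polynomial Nets is governed by the dimension ratio $\kappa$. It gives an upper bound in every norm and the correct rate in $\ell_\infty$. It also separates the CCP and NCP models and yields sharp laws of robustness for both. Polynomial dependence on the degree for all isoperimetric inputs remains open.

## A Appendix introduction

- Appendix B discusses earlier work.
- Appendix C states the standard tools.
- Appendices D, E and F prove Theorems 1, 2 and 3.
- Appendix G proves Theorems 4–6.

## B Related Work

**Rademacher Complexity:** Zhu et al. (2022) and Pan and Zhang (2022) give Rademacher bounds for PNs. Zhang and Kileel (2023) bound the covering numbers of polynomial images, including tensors of low CP rank, by their number of parameters. Our Lemma 6 is an estimate of this type. Applied to the whole input space, it would give only $L\sqrt{md/n}$ for CCP. Kileel et al. (2019) proposed the dimension of a polynomial architecture as a measure of expressivity. Eskenazis et al. (2022) study the $L_2$-entropy of all bounded low-degree polynomials on the Boolean cube.

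**Lipschitz constant:** Bubeck et al. (2021) conjectured the Euclidean law $\sqrt{n/m}$ for two-layer networks and proved the bound $\sqrt{n/d^{k-1}}$ for polynomial activations. Bubeck and Sellke (2021) proved the general Euclidean law for polynomially bounded weights. Shmalo (2026) allows arbitrary weights for piecewise-linear two-layer networks, and Peter (2026) weakens the concentration assumption. These last three results rely on concentration of each individual Lipschitz function, which is unavailable in $\ell_\infty$.

**Techniques:** Controlling a polynomial by its expected derivatives goes back to Kim and Vu (2000) and Adamczak and Wolff (2015). Lemma 9 uses boundedness to obtain a purely sub-Gaussian estimate, in a norm that can be read off a small subspace. Ghazi et al. (2018) restrict a fixed pair of Gaussian polynomials to a random subspace. Appendix F treats a whole class at once, using the smooth-maximum interpolation of Chatterjee (2005). Lemma 11 adapts the tensor construction of Bubeck et al. (2021). Lemma 12 uses the idea of algebraic shifting (Kalai, 2002) and the two-summand argument of Blekherman and Teitler (2015).

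## C Background

**Lemma 1** (Vershynin, 2018, Chapter 2). Suppose $\|Z_i\|_{\psi_2}\le1$ for $i\le N$. Then $\mathbb E\max_i|Z_i|\le C\sqrt{\log 2N}$. If the $Z_i$ are independent and centered, their average has $\psi_2$-norm at most $C/\sqrt N$.

In the next two lemmas, $\xi$ is the standard Gaussian vector of a Euclidean norm $|\cdot|$, and $\|\cdot\|_*$ is the dual of $\|\cdot\|$.

**Lemma 2** (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986). The Euclidean unit ball contains an $\epsilon$-net for $\|\cdot\|$ of size at most $\exp(C(\mathbb E\|\xi\|)^2/\epsilon^2)$.

**Lemma 3** (Matrix deviation; Liaw et al., 2017). Let $G$ have $J$ independent copies of $\xi$ as columns. There is $\eta=\eta(G)\ge0$ with $\mathbb E\eta^2\le C(\mathbb E\|\xi\|)^2/J$ such that
$$|w|\le|G^\top w|/\sqrt J+\eta\|w\|_*\qquad\text{for all }w.$$

In particular, $|w|\le\eta\|w\|_*$ when $w$ is orthogonal to the range of $G$. By duality, some subspace $W_J$ of dimension at most $J$ satisfies
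$$\min_{v\in W_J}\|u-v\|\le C\,\mathbb E\|\xi\|\,|u|/\sqrt J\qquad\text{for all }u.\tag{1}$$

**Lemma 4** (Warren, 1968; Pollack and Roy, 1993). A list of $S$ polynomials of degree at most $\Delta$ in $q$ real variables takes at most $(C\Delta S)^q$ sign patterns in $\{-,0,+\}^S$.

**Lemma 5.** Let $g$ have degree at most $k$, with $|g|\le1$ on $B$. Then $|g(v)|\le(2\|v\|)^k$ for $\|v\|\ge1$. Also, $|\nabla^jg(x)[u_1,\dots,u_j]|\le C_k$ for $x\in2B$ and $u_i\in B$.

*Proof.* The first bound is Chebyshev's growth inequality on a line. For the second, $g(t_0x+\sum_i t_iu_i)$ is a polynomial in at most $k+1$ variables, bounded by 1 on a fixed neighborhood of zero. All norms on this space of polynomials are equivalent. ∎

## D Proof of Theorem 1

Rescaling the output preserves $\kappa$ and $\Delta$, so take $L=1$. Members of $\mathcal A_1$ are bounded by 1 on $B$.

### D.1 Counting nets on a subspace

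**Lemma 6.** Let $K=Ck\Lambda\kappa$. For every subspace $V$, the class $\mathcal A_1$ splits into at most $e^{K\dim V}$ cells, within which any two functions differ by at most $1/(nd)$ on $V\cap B$.

*Proof.* Let $q=\dim\mathcal A|_V$. If $q=0$, one cell suffices.

Otherwise, complexify the map $\theta\mapsto(f_\theta-f_\theta(0))|_V$. The Zariski closure of its image is irreducible of dimension $q$. Restrict the map to a $q$-dimensional affine subspace on which it still has rank $q$. The new image is constructible and has the same Zariski closure, so it is dense in that closure in the usual topology. Taking real parts gives a family $(g_\omega)_{\omega\in\mathbb R^{2q}}$, of degree at most $\Delta$ in $\omega$, whose closure contains $\mathcal A_1|_V$.

The polynomials of degree at most $k$ on $V$ form a space of dimension $N\le(d+1)^k$. Choose $v_1,\dots,v_N\in V\cap B$ maximizing the absolute value of the evaluation determinant. The Lagrange polynomials are then bounded by 1 on $V\cap B$. Hence $\sup_{V\cap B}|g|\le N\max_i|g(v_i)|$ on this space.

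Put $\epsilon=1/(3ndN)$. Assign to each $f$ some $g_\omega$ within $\epsilon$ of it at every $v_i$. Group the functions by the signs of $g_\omega(v_i)-l\epsilon$, over $i\le N$ and integers $|l|\le2/\epsilon$. Two functions in one group differ by at most $3\epsilon N=1/(nd)$ on $V\cap B$. By Lemma 4, there are at most $(C\Delta ndN^2)^{2q}\le e^{Ck\Lambda q}$ groups. ∎

### D.2 The sub-Gaussian norm of a bounded polynomial

Let $X=z+\zeta\in2B$.

**Lemma 7.** Let $r\ge1$. Suppose $|h(y)-h(x)|\le S(x)(r+|y-x|)$ for all $x,y\in2B$. Then there is $Z\ge0$ with $\|Z\|_{\psi_2}\le1$ and
$$|h(X)-\mathbb Eh(X)|\le C\,\mathbb ES(X)\,(r+Z).$$

*Proof.* Let $s=4\mathbb ES(X)$, and let $M$ be a median of $h(X)$. Each of the sets
$$A_\pm=\{x\in2B:S(x)\le s,\ \pm(h(x)-M)\le0\}$$
has probability at least $1/4$. By hypothesis, $\pm(h(X)-M)\le s(r+\operatorname{dist}(X,A_\pm))$, with distances taken in $|\cdot|$. Each distance is 1-Lipschitz and vanishes with probability at least $1/4$, so its $\psi_2$-norm is at most $C$. Taking expectations also gives $|\mathbb Eh(X)-M|\le s(r+C)$. ∎

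For $u=(u_1,\dots,u_j)\in B^j$, put $r_u=\max(1,|u_1|,\dots,|u_j|)$. Define a norm on $j$-linear forms by
$$\mathsf N(T)=\sup_{u\in B^j}\frac{|T(u)|}{r_u}.$$

**Lemma 8.** Let $T$ be a random $j$-linear form, $1\le j\le k$, with $|T|\le b$ on $B^j$. Suppose that for each $u\in B^j$ we have $|T(u)|\le a(r_u+Z_u)$, where $\|Z_u\|_{\psi_2}\le1$. Then
$$\mathbb E\,\mathsf N(T)\le C_k(a\rho\Lambda+b/d).$$

*Proof.* Let $I=\lceil\log_2d\rceil$. For $0\le i\le I$, let $N_i$ be the $2^{-i}$-net of Lemma 2 with zero added. Put $N_{-1}=\{0\}$ and
$$\mathcal U_i=B\cap\bigcup_{0\le i'\le i}\tfrac13\,2^{i'}(N_{i'}-N_{i'-1}),\qquad M_i=2^{-i}\max_{v\in\mathcal U_i^j}|T(v)|.$$
Vectors in $\mathcal U_i$ have Euclidean norm at most $2^i$, and $\log|\mathcal U_i|\le C\rho^24^i$. Lemma 1 gives $\mathbb EM_i\le C_ka\rho$.

Fix $u\in B^j$. If $r_u>2^I$, then $|T(u)|/r_u\le b/d$. Otherwise, let $l$ be the least integer with $2^l\ge r_u$.

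Each $y=2^{-l}u_s$ has $|y|\le1$ and $\|y\|\le2^{-l}$. Choose $y_i\in N_i$ within $2^{-i}$ of $y$ for $l\le i\le I$, and put $y_{l-1}=0$. Then $\|y_i-y_{i-1}\|\le3\cdot2^{-i}$, so
$$u_s=3\sum_{i=l}^I2^{l-i}v_{s,i}+e_s,\qquad v_{s,i}\in\mathcal U_i,\quad\|e_s\|\le2^{l-I}.$$

Expand $T(u)$ by multilinearity. Terms containing some $e_s$ contribute at most $C_kb2^{l-I}$. The term with indices $i_1,\dots,i_j$, of maximum $i$, is at most $3^j2^iM_i\prod_s2^{l-i_s}$. Summing the geometric series over the other $j-1$ indices gives
$$|T(u)|\le C_k2^l\Big(b/d+\sum_{i\le I}M_i\Big).$$
Since $2^l\le2r_u$, the lemma follows. ∎

Write $\psi(g)=\|g(z)-\mathbb Eg(z)\|_{\psi_2}$.

**Lemma 9.** If $g$ has degree at most $k$ and $|g|\le2$ on $B$, then
$$\psi(g)\le C_k(\rho\Lambda)^{k-1}\Big(\frac1d+\sum_{j=1}^k\mathsf N\big(\mathbb E\nabla^jg(z)\big)\Big).$$

*Proof.* Let $Qg=\mathbb Eg(\cdot+\zeta)$. The operator $\mathrm{Id}-Q$ lowers degrees, so $\tilde g=\sum_{i=0}^k(\mathrm{Id}-Q)^ig$ satisfies $Q\tilde g=g$. By Lemma 5, $|\tilde g|\le C_k$ on $B$. Moreover,
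$$g(z)=\mathbb E[\tilde g(X)\mid z],\qquad\mathbb E\nabla^j\tilde g(X)=\mathbb E\nabla^jg(z).$$
By Jensen's inequality, it suffices to bound $\|\tilde g(X)-\mathbb E\tilde g(X)\|_{\psi_2}$.

Put $a_j=\mathbb E\,\mathsf N(\nabla^j\tilde g(X))$ for $1\le j\le k$. Fix $u\in B^j$ and let $h=\nabla^j\tilde g(\cdot)[u]$. For $x,y\in2B$ we have $(y-x)/4\in B$, so Taylor's formula at $x$ gives
$$|h(y)-h(x)|\le C_k\,(r_u+|y-x|)\sum_{l>j}\mathsf N(\nabla^l\tilde g(x)).\tag{2}$$
Apply Lemma 7 to $h$, and then Lemma 8 to $\nabla^j\tilde g(X)-\mathbb E\nabla^j\tilde g(X)$. This yields
$$a_j\le\mathsf N(\mathbb E\nabla^jg(z))+C_k\Big(\rho\Lambda\sum_{l>j}a_l+\frac1d\Big).$$
Downward induction from $j=k$ bounds $\sum_ja_j$ by the right-hand side of the lemma.

Finally, (2) also holds for $j=0$ with $r_u=1$. Lemma 7 then gives $\|\tilde g(X)-\mathbb E\tilde g(X)\|_{\psi_2}\le C_k\sum_ja_j$. ∎

### D.3 From subspaces to packings

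**Lemma 10.** For an integer $1\le J\le d$, let $\epsilon_J=C_k(\rho\Lambda)^k/\sqrt J$ with $C_k$ large enough. If distinct members of $\mathcal P\subseteq\mathcal A_1$ satisfy $\psi(f-f')>\epsilon_J$, then $|\mathcal P|\le2e^{2KJ}$.

*Proof.* We may assume that $\mathcal P$ is finite. Draw $J$ independent inputs $z_1,\dots,z_J$, and let $\hat{\mathbb E}$ be their empirical average. For fixed $f$, Lemmas 1 and 5 show that $(\hat{\mathbb E}-\mathbb E)\nabla^jf$ satisfies the hypothesis of Lemma 8 with $a=C_k/\sqrt J$ and $b=C_k$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{j=1}^k\mathsf N\big((\hat{\mathbb E}-\mathbb E)\nabla^jf\big)\le C_k\rho\Lambda/\sqrt J.\tag{3}$$
Fix a sample for which (3) holds for at least half of $\mathcal P$. Let $V=W_J+\operatorname{span}(z_1,\dots,z_J)$, so that $\dim V\le2J$.

If $|\mathcal P|>2e^{2KJ}$, two functions $f\neq f'$ satisfying (3) share a cell of Lemma 6. Put $g=f-f'$. We claim that
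$$|\nabla^jg(z_i)[u]|\le C_k\rho r_u/\sqrt J\qquad\text{for all }i\le J,\ u\in B^j.$$
If $C\rho r_u/\sqrt J>1$, this follows from Lemma 5. Otherwise, use (1) to replace each $u_s$ by some $v_s\in W_J$ with $\|u_s-v_s\|\le C\rho r_u/\sqrt J\le1$. This changes the value by at most $C_k\rho r_u/\sqrt J$. The new value depends only on $g|_V$, so it is at most $C_k/(nd)$ by Lemma 5 applied inside $V$. This proves the claim.

Together with (3), the claim gives $\mathsf N(\mathbb E\nabla^jg(z))\le C_k\rho\Lambda/\sqrt J$. Lemma 9 now gives $\psi(g)\le\epsilon_J$, a contradiction. ∎

### D.4 Chaining

By Lemma 6 with $V=\mathbb R^d$, we may replace $\mathcal A_1$ by a subset of size at most $e^{Kd}$, at a cost of $1/n$. Centering all functions costs at most $n^{-1/2}$.

Let $I=\lfloor\log_2d\rfloor$. For $0\le i\le I$, Lemma 10 provides a map $\pi_i$ with at most $2e^{2K2^i}$ values and $\psi(f-\pi_if)\le\epsilon_{2^i}$. Put $\pi_{I+1}f=f$.

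The increments $\pi_{i+1}f-\pi_if$ take at most $e^{CK2^i}$ values, and each has $\psi\le2\epsilon_{2^i}$. By Lemma 1, their centered versions have Rademacher complexity at most
$$C\epsilon_{2^i}\sqrt{K2^i/n}=C_k(\rho\Lambda)^k\sqrt{K/n}.$$
The functions $\pi_0f$ contribute $C\sqrt{K/n}$. Summing over $i$ and substituting $K=Ck\Lambda\kappa$ proves the bound.

### D.5 Product distributions

Replace each coordinate independently by a uniform one with probability $\epsilon=1/(nd)$. By coupling, this changes $\mathcal R_n(\mathcal A_1)$ by at most $2/n$. Take $\zeta$ uniform on the cube.

On $(-2,0)$, a coordinate of $z+\zeta$ has the nondecreasing density $\phi(y)=\frac12\mathbb P(z_i\le y+1)\ge\epsilon(y+2)/4$. Its distribution function therefore satisfies
$$\epsilon(y+2)^2/8\le F(y)\le(y+2)\phi(y).$$
The increasing map from a standard Gaussian to this coordinate has derivative at most $CF\sqrt{\log(e/F)}/\phi\le C\sqrt\Lambda$ there. The same argument applies on $(0,2)$.

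Hence $z+\zeta$ is a $C\sqrt\Lambda$-Lipschitz image of a standard Gaussian vector. By Gaussian concentration, the assumption holds with $|\cdot|=\|\cdot\|_2/(C\sqrt\Lambda)$ and $\rho=C\Lambda$. ∎

## E Proof of Theorem 2

A *box* is the space of all $r$-linear forms on $r$ disjoint blocks of coordinates, where $1\le r\le k$ and the block sizes are $J_1\le\dots\le J_r$. Its *volume* is $v=\prod_sJ_s$ and its *capacity* is $D=v/J_r$.

### E.1 The complexity of a box

**Lemma 11.** For the norm and inputs of Theorem 2, the $L$-Lipschitz members of a box have Rademacher complexity at least
$$c_kL\sqrt{D/(n+D\log D)}.$$
For inputs on $\{\pm1\}^d$ and independent random sign labels, some data-dependent member has expected mean squared training error $(n-1)/v$ and expected Lipschitz constant at most $C_k\sqrt{n/D+\log D}$.

*Proof.* Consider inputs on $\{\pm1\}^d$, and let
$$T=\sum_j\sigma_j\,z_j^{(1)}\otimes\dots\otimes z_j^{(r)}.$$
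Write $\|T\|_\square$ for the maximum of this form on the cube, so that $\mathrm{Lip}(T)\le r\|T\|_\square$. Khintchine's inequality, applied to each entry, gives $\mathbb E\|T\|_F\ge\sqrt{vn/2}$.

Let $a_j=z_j^{(1)}\otimes\dots\otimes z_j^{(r-1)}$ and $\lambda=\lambda_{\max}(\sum_ja_ja_j^\top)$. We have $\mathbb Ea_ja_j^\top=I$ and $\|a_j\|_2^2=D$. The matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives $\mathbb E\lambda\le2n+D\log D$.

Given the $a_j$ and $\sigma_j$, the value of $T$ at a vertex is a Rademacher sum of variance at most $\lambda v$. There are at most $2^{rJ_r}$ relevant vertices. Hence
$$\mathbb E\|T\|_\square\le C_k\sqrt{J_rv(n+D\log D)}.\tag{4}$$

Since $\sum_j\sigma_jT(z_j)=\|T\|_F^2$, the Cauchy–Schwarz inequality bounds the complexity from below by
$$\frac L{rn}\,\mathbb E\frac{\|T\|_F^2}{\|T\|_\square}\ge\frac L{rn}\frac{(\mathbb E\|T\|_F)^2}{\mathbb E\|T\|_\square}\ge c_kL\sqrt{\frac D{n+D\log D}}.$$
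On the solid cube, condition on the signs of the coordinates and apply Jensen's inequality. This loses a factor $2^r$.

For the last claim, take $f=T/v$ with labels $\sigma_j$. Then $f(z_j)-\sigma_j$ is a sum of $n-1$ uncorrelated centered terms, each of variance $1/v$. The Lipschitz bound follows from (4). ∎

### E.2 Every fully connected architecture generates a large box

**Lemma 12.** If $\mathcal A$ is fully connected and $d\ge k$, then $\mathcal A^+$ contains a box of capacity at least $c_k\kappa/\Lambda^{k-1}$.

*Proof.* Let $V$ attain the maximum defining $\kappa$, and put $J=\dim V$. For some $1\le r\le k$, the map $\theta\mapsto\nabla^rf_\theta(0)|_V$ has maximal Jacobian rank at least $\kappa J/k$.

Introduce free vectors $u_{s,i}\in\mathbb R^d$ for $s\le r$ and $i\le J$. For $\alpha\in[J]^r$, consider the polynomial
$$t_\alpha(\theta,u)=\nabla^rf_\theta(0)[u_{1,\alpha_1},\dots,u_{r,\alpha_r}].$$
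View the gradients of the $t_\alpha$ as vectors over the field of rational functions of $(\theta,u)$. Let $\mathcal I$ be the set of $\alpha$ whose gradient is not in the span of the lexicographically earlier ones. Specializing each list $(u_{s,i})_i$ to a basis of $V$ shows that $|\mathcal I|\ge\kappa J/k$.

*The set $\mathcal I$ is closed under decreasing a coordinate.* Suppose $\alpha\notin\mathcal I$ and $\alpha_s=i<J$. Exchanging $u_{s,i}$ with $u_{s,i+1}$ induces a permutation $\beta\mapsto\beta'$ of the indices that preserves linear dependence of the gradients. It sends $\alpha$ to $\alpha'=\alpha+e_s$. If $\beta$ precedes $\alpha$, then $\beta'$ precedes $\alpha'$, whether their first difference occurs before, at or after position $s$. Therefore $\alpha+e_s\notin\mathcal I$.

Choose $\alpha\in\mathcal I$ maximizing $v=\prod_s\alpha_s$. Counting the tuples whose product is at most $v$ gives $|\mathcal I|\le v(1+\log J)^{r-1}$. Hence $v\ge c_k\kappa J/\Lambda^{k-1}$.

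Replace each $\alpha_s$ by $\min(\alpha_s,\lfloor d/k\rfloor)$. This loses only a factor $C_k$ in volume, and blocks of these sizes fit disjointly in $\mathbb R^d$. The corresponding box has the required capacity.

Every $\beta$ that is coordinatewise at most $\alpha$ lies in $\mathcal I$. Thus $(t_\beta)_{\beta\le\alpha}$ is a submersion at some real point, and its image contains a ball. Every tensor in the box is therefore a multiple of the difference of two points of this image.

A point of the image defines the form $\nabla^rf_\theta(0)[A_1z,\dots,A_rz]$, where $A_sz=\sum_iz^{(s)}_iu_{s,i}$. The degree-$r$ part of $f_\theta$ is a linear combination of $k+1$ dilates of $f_\theta$, and polarization uses $2^r$ linear substitutions. So this form is a linear combination of $2^r(k+1)$ members of $\mathcal A$. ∎

Since $\log D\le k\Lambda$, Lemmas 11 and 12 imply Theorem 2. ∎

## F Proof of Theorem 3

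Take $L=1$, and assume that $z$ is not constant, since that case is immediate. For $f\in\mathcal A_1$, put $\bar f(v)=f(v/\max(1,\|v\|))$. This function is globally 2-Lipschitz and bounded by 1.

### F.1 Smoothed nets

Write $z=a+Mx$, with $x$ standard Gaussian and $M$ injective. In this subsection we work in the variable $x$. We write $\|x\|$ for $\|Mx\|$ and $|x|$ for the usual Euclidean norm. By symmetry and convexity, $\mathbb E\|x\|^2\le1$. Hence $|w|\le\|w\|_*$ for all $w$.

The class $\mathcal F=\{\frac12\bar f(a+M\,\cdot):f\in\mathcal A_1\}$ is 1-Lipschitz. For any subspace of dimension at most $J$, Lemma 6 splits $\mathcal F$ into at most $e^{2KJ}$ cells, each of uniform diameter at most $1/n$ on that entire subspace.

Let $P_sf(x)=\mathbb Ef(x+\sqrt s\,\xi)$. The formula $\nabla^2P_sf(x)=s^{-1/2}\mathbb E[\nabla f(x+\sqrt s\,\xi)\xi^\top]$ and Bessel's inequality give
$$\|\nabla^2P_sf\|_F\le s^{-1/2}\qquad(f\in\mathcal F).\tag{5}$$

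**Lemma 13.** Let $0<\delta\le1$, let $J\ge2$ be an integer, and let $\mathcal P\subseteq\mathcal F$ satisfy $\log(2|\mathcal P|)\le H\le nJ/16$. There is $\mathcal Q\subseteq\mathcal P$ with $\log|\mathcal Q|\le2K(J+1)$ and
$$\mathcal R_n(P_\delta\mathcal P)\le\mathcal R_n(P_\delta\mathcal Q)+C\sqrt{\frac H{\delta nJ}}+\frac1n.$$

*Proof.* **The interpolation.** Let $G$ be a standard Gaussian matrix with $J+1$ columns. Let $y_j$ be independent standard Gaussian vectors in $\mathbb R^{J+1}$. Write $\mathbb E'$ for expectation given $G$. Define
$$R_j=|y_j|,\qquad e_j=Gy_j/R_j,\qquad\Sigma=GG^\top/J,\qquad\Sigma_j=\Sigma-e_je_j^\top/J,$$
$$x_j(t)=\sqrt{1-t}\,x_j+\sqrt{t(1+\delta)/J}\,Gy_j,\qquad f_t=P_{\delta(1-t)}f.$$

**A penalty for each function.** Put $\lambda=\sqrt{H/n}\le\sqrt J/4$ and $\omega(t)=(\delta(1-t)J)^{-1/2}$. Let
$$h_{f,j}=\omega^{-1}\operatorname{tr}\big[(\Sigma_j-I)\nabla^2f_t(x_j(t))\big],\qquad c_f(t)=\log\mathbb E'\cosh(\lambda h_{f,1}).$$
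Given $x_j,y_j,e_j$, the matrix $J\Sigma_j$ is a sum of $J$ independent standard Gaussian outer products $\gamma_i\gamma_i^\top$. By (5),
$$h_{f,j}=J^{-1/2}\sum_i(\gamma_i^\top A\gamma_i-\operatorname{tr}A),\qquad\|A\|_F\le1.$$
A scalar standard Gaussian satisfies $\log\mathbb Ee^{s(\gamma^2-1)}\le2s^2$ for $|s|\le1/4$. Diagonalizing $A$ and applying Jensen's inequality gives the first bound below. The second follows by bounding the maximum by a log-sum-exp.
$$\mathbb Ec_f(t)\le2\lambda^2,\qquad\mathbb E'\max_{f\in\mathcal P}\Big(\lambda\Big|\sum_j\sigma_jh_{f,j}\Big|-nc_f\Big)\le H.\tag{6}$$

Fix $G$ and split $\mathcal P$ into cells for the range of $G$. In each cell, choose one function minimizing $\bar c_f=\int_0^1\omega c_f\,dt$. Let $\pi f$ be the function chosen in the cell of $f$, and let $\mathcal Q=\pi\mathcal P$. Put $g^f=f-\pi f$ and $\beta=\lambda\sqrt{\delta J}$, and define
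$$F_t=\frac1\beta\log\sum_{f\in\mathcal P}\exp\Big[\beta\Big(\sum_j\sigma_jg^f_t(x_j(t))-\frac n\lambda\int_t^1\omega\,(c_f+c_{\pi f})\Big)\Big].$$

**The derivative.** Let $\operatorname{Av}$ denote the average over $f$ with weights proportional to these exponentials. The Hessian of $F_t$ in its $j$-th input is
$$\nabla_j^2F_t=\beta\Gamma_j+\sigma_j\operatorname{Av}\nabla^2g_t^f,$$
where $\Gamma_j$ is the covariance of $\nabla g_t^f(x_j(t))$ under $\operatorname{Av}$.

Given $G$, the covariance of $x_j(t)$ has derivative $(1+\delta)\Sigma-I$. Also, $\partial_tg_t=-\frac\delta2\operatorname{tr}\nabla^2g_t$. Gaussian integration by parts therefore gives $\frac d{dt}\mathbb E'F_t=\mathbb E'(T_1+T_2+T_3)$ for $0<t<1$, where
$$T_1=\frac\beta2\sum_j\operatorname{tr}\big[((1+\delta)\Sigma_j-I)\Gamma_j\big],$$
$$T_2=\omega\operatorname{Av}\Big[\frac{1+\delta}2\sum_j\sigma_j(h_{f,j}-h_{\pi f,j})+\frac n\lambda(c_f+c_{\pi f})\Big],$$
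$$T_3=\frac{1+\delta}{2J}\sum_je_j^\top\nabla_j^2F_t\,e_j.$$

By Lemma 3, $|w|^2\le(1+\delta)w^\top\Sigma w+2\eta^2\|w\|_*^2/\delta$. The matrix $\Gamma_j$ is an average of matrices $ww^\top$ with $\|w\|_*\le4$. Thus
$$\mathbb E'T_1\ge-C\beta n\big(\eta^2/\delta+\mathbb E'\|e_1\|^2/J\big).$$

By (6), $\mathbb E'T_2\ge-2\omega H/\lambda=-2\omega n\lambda$.

For $T_3$, note that $R_j$ is independent of $(G,e_j)$, with density proportional to $R^Je^{-R^2/2}$. Integrating by parts in $R_j$ gives
$$\mathbb E'T_3=\frac12\sqrt{\frac{1+\delta}{tJ}}\ \mathbb E'\operatorname{Av}\sum_j\sigma_j\Big(R_j-\frac J{R_j}\Big)\big\langle\nabla g_t^f(x_j(t)),e_j\big\rangle.$$
Here $\mathbb E(R_j-J/R_j)^2=2+1/(J-1)\le3$, and the inner product has absolute value at most $2\|e_j\|$. Bound the average by a maximum over $f$ and apply Lemma 1 to the signs. This yields
$$\mathbb E'T_3\ge-Cn\lambda\sqrt{\mathbb E'\|e_1\|^2/(tJ)}.$$

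**The endpoints.** All $x_j(1)$ lie in the range of $G$, so $F_1\le1+H/\beta$. Let $f^*$ maximize $\sum_j\sigma_jP_\delta f(x_j)$ over $\mathcal P$. Since $\bar c_{\pi f}\le\bar c_f$,
$$\mathbb E'F_0\ge n\mathcal R_n(P_\delta\mathcal P)-n\mathcal R_n(P_\delta\mathcal Q)-\frac{2n}\lambda\mathbb E'\bar c_{f^*}.$$
The function $f^*$ is independent of $G$, so (6) gives $\mathbb E\bar c_{f^*}\le4\lambda^2/\sqrt{\delta J}$.

Integrate the derivative bounds over $t$ and average over $G$, using $\mathbb E\eta^2\le C/J$ and $\mathbb E\|e_1\|^2\le1$. For some $G$, we obtain
$$\mathcal R_n(P_\delta\mathcal P)-\mathcal R_n(P_\delta\mathcal Q)\le\frac1n+\frac{\lambda^2}\beta+\frac{C\beta}{\delta J}+\frac{C\lambda}{\sqrt{\delta J}}.$$
Substituting $\beta$ and $\lambda$ proves the lemma. ∎

We now iterate. We may assume $n\ge96K$, since otherwise (7) below is trivial. Let $\Phi_i$ be the supremum of $\mathcal R_n(P_\delta\mathcal P)$ over $\mathcal P\subseteq\mathcal F$ with $\log|\mathcal P|\le2K2^i$.

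Lemma 1 gives $\Phi_2\le C\sqrt{K/n}$. For $i\ge2$, Lemma 13 with $J=2^i-1$ and $H=6KJ$ gives $\Phi_{i+1}\le\Phi_i+C\sqrt{K/(\delta n)}$. Once $2^i\ge d$, one admissible set $\mathcal P$ approximates all of $\mathcal F$ uniformly within $1/n$. Therefore
$$\mathcal R_n(P_\delta\mathcal F)\le C\Lambda\sqrt{K/(\delta n)}.\tag{7}$$

### F.2 Removing the smoothing

Return to the original coordinates. There $P_sf(z)=\mathbb Ef(z+\sqrt s\,\xi)$, with $\xi$ distributed as $z-\mathbb Ez$.

Let $q=k+\log n$. Gaussian moment comparison gives $(\mathbb E\|\xi\|^q)^{1/q}\le C\sqrt q$. Choose $s_0=c/q\le1$ so that $\mathbb E(4\sqrt{s_0}\|\xi\|)^q\le e^{-q}$.

Suppose $\|z\|\le1/2$ and $s\le s_0$. The functions $f$ and $\bar f$ can differ at $z+\sqrt s\,\xi$ only if $\sqrt s\|\xi\|>1/2$. By Lemma 5, they then differ by at most $2(4\sqrt s\|\xi\|)^q$. Hence $|P_sf(z)-P_s\bar f(z)|\le2/n$.

The map $s\mapsto P_sf(z)$ is a polynomial of degree at most $k$. Extrapolate it to zero from the $k+1$ Chebyshev extremal points $\delta_i$ of $[s_0/k^2,s_0]$. This gives $f=\sum_i\alpha_iP_{\delta_i}f$, where, with $T_k$ the Chebyshev polynomial,
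$$\sum_i|\alpha_i|=T_k\Big(\frac{k^2+1}{k^2-1}\Big)\le\Big(\frac{k+1}{k-1}\Big)^k\le9.$$
Consequently, for every $z$,
$$\Big|\bar f(z)-\sum_i\alpha_iP_{\delta_i}\bar f(z)\Big|\le\frac{18}n+10\cdot\mathbf 1\{\|z\|>1/2\}.$$
Applying (7) at each $\delta_i\ge c/(k^2q)$ gives
$$\mathcal R_n(\mathcal A_1)\le C\Lambda k\sqrt{qK/n}\le Ck^2\Lambda^2\sqrt{\kappa/n}.\qquad∎$$

## G Results of the CCP and NCP models, and laws of robustness

Both models have $\Delta\le2k+1$. Below, $V$ is a subspace of dimension $J$.

### G.1 Proof of Theorem 4

Absorb $c$ into $U_1$. On $V$, the net is described by $km$ affine forms. Hence $\dim\mathrm{CCP}|_V\le km(J+1)\le2kmJ$.

For the lower bound, take $k$ blocks of size $b=\lfloor m^{1/(k-1)}\rfloor$. Expanding in the first $k-1$ blocks writes any $k$-linear form as a sum of $b^{k-1}\le m$ products of linear forms. Thus CCP contains a box of capacity $b^{k-1}\ge c_km$. Apply Theorem 1 and Lemma 11. ∎

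### G.2 Proof of Theorem 5

For $2\le i\le k$, write $f(z)=\langle w_i(z),S_ix_{i-1}(z)\rangle$. The maps $x_{i-1}$ and $w_i$ do not depend on $S_i$, and they have degrees at most $i-1$ and $k-i+1$. One of them has degree at most $\tau$, so its values on $V$ span a space of dimension at most $(J+1)^\tau$.

Multiplying $S_i$ on the appropriate side by the orthogonal projection onto that space leaves $f|_V$ unchanged. Do this for each $i$ in turn. Every $S_i$ can then be written with at most
$$2m\min\{m,(J+1)^\tau\}\le2m^{2-1/\tau}(J+1)$$
parameters. After absorbing $s_1$ and $c$, the matrices $A_i$ need $km(J+1)$ more. This proves $\kappa\le6km^{2-1/\tau}$.

For the lower bound, take $2\tau$ blocks of size $b=\lfloor m^{1/\tau}\rfloor$, and index the hidden units by $[b]^\tau$. Set $S_i=I$ for $i\ne\tau+1$, and let $s_1$ and $c$ be all-ones vectors.

The first $\tau$ layers can compute $z^{(1)}\otimes\dots\otimes z^{(\tau)}$. Apply an arbitrary matrix $S_{\tau+1}$. Let the next $\tau$ layers multiply unit $\alpha$ by $z^{(\tau+1)}_{\alpha_1}\cdots z^{(2\tau)}_{\alpha_\tau}$. If $k$ is odd, the last layer multiplies by 1.

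This realizes every $2\tau$-linear form on the blocks. So NCP contains a box of capacity $b^{2\tau-1}\ge c_km^{2-1/\tau}$. Apply Theorem 1 and Lemma 11. ∎

### G.3 Proof of Theorem 6

Let $L$ be the claimed lower bound. Clipping predictions to $[-1,1]$ can only reduce the training error. If $\mathrm{Lip}(f)\le L$, the clipped function equals, on $B$, the clipping of $b+g$ for some $g\in\mathcal A_L$ and $|b|\le L+1$.

Every such predictor has population squared error at least $\nu$. By symmetrization, contraction and the bounded-differences inequality, with probability at least $1-\gamma$ all of them have training error at least
$$\nu-C\Big(\mathcal R_n(\mathcal A_L)+\frac{L+1}{\sqrt n}+\sqrt{\frac{\log(2/\gamma)}n}\Big).$$
By Theorem 1 and the assumption on $n$, this exceeds $\nu-\varepsilon$ when $c_k$ is small enough.

Finally, $\dim\mathcal A|_V\le\min\{p,(J+1)^k\}\le p^{1-1/k}(J+1)$, which gives $\kappa\le2p^{1-1/k}$. ∎

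**Sharpness.** Use the boxes of G.1 and G.2 for CCP and NCP. For a budget of $p$ parameters and $d\ge kp^{1/k}$, use the box with $k$ blocks of size $\lfloor p^{1/k}\rfloor$ as the architecture. Up to factors depending on $k$, the pairs $(D,v)$ are
$$(m,\ m^{k/(k-1)}),\qquad(m^{2-1/\tau},\ m^2),\qquad(p^{1-1/k},\ p).$$
Take uniform inputs on $\{\pm1\}^d$ and random sign labels, so that $\nu=1$. For $D\le n\le v/100$, Lemma 11 and Markov's inequality give, with probability at least $0.9$, a net with training error at most $1/2$ and $\ell_\infty$-Lipschitz constant $\tilde O(\sqrt{n/D})$. This matches Theorem 6 in all three cases.
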